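# The optimal cost of block compression and of stable multistage compression for high-frequency Helmholtz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical random compression method (HRCM) of Chen and Cai applies a kernel matrix through independent low-rank blocks, and it loses accuracy when the kernel oscillates. We determine how far it can be improved for the kernel $e^{-ikR}/R$ on a regular grid of $N$ points in the unit cube of $\mathbb R^d$, $d\ge2$. We take $k$ large, at least two points per wavelength, and a fixed small relative error in the spectral norm. Every partition into low-rank blocks costs $\Omega(Nk^{(d-1)/2})$, and uniform sampling of blocks attains this bound up to logarithmic factors. We then fix the number of points per wavelength and allow products of $\ell$ sparse factors that are stable, meaning that the product of their norms is comparable to the norm of the matrix. For each fixed $\ell$ the optimal cost is $\Theta(Nk^{(d-1)/D_\ell})$, where $D_\ell$ is explicit and equals $1,2,5,8,17,26,\dots$ in the plane. For cost and stability within polylogarithmic factors of ideal, $\Theta(\log\log k)$ factors are necessary and sufficient.

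## 1 Introduction

Wave scattering computations repeatedly evaluate sums
$$
u_x=\sum_{y\ne x}\frac{e^{-ik|x-y|}}{|x-y|}\,q_y \tag{1}
$$
over $N$ points. The HRCM [6] divides the matrix of (1) into the blocks of an $\mathscr H$-matrix [10] and compresses each far-field block from uniformly sampled rows and columns. The blocks share no information, which makes the method simple and gives it cost $O(N\log N)$ at a fixed sample size. In the planar experiments of [6] the error grows with $k$. The authors leave open whether there is a better remedy than taking more samples in each block.

For a single pair of separated regions, Engquist and Zhao [9] proved that the rank must grow with $k$. This does not rule out a better partition. For example, blocks of relative size $k^{-1/2}$ have bounded numerical rank, as used in [22]. Nearly linear cost is achieved by multilevel multipole, butterfly and directional methods [16, 12, 8], which pass data through $\Theta(\log k)$ levels. Börm and Melenk [4] remark that such nesting is essential. Recent guarantees for butterfly approximation [13] establish near-optimality within that format. We know of no earlier lower bound for (1) that covers all partitions or all sparsity patterns.

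Tradeoffs between depth and size are known for Fourier-type transforms, with bounded coefficients [15], with good conditioning [2], and with unrestricted coefficients [21]. Those results concern matrices of full rank. At fixed accuracy the matrix of (1) has numerical rank $O(k^{d-1})$, far below $N$, and its tradeoff turns out to be different.

In this paper we find the optimal cost on regular grids, for large $k$ and a fixed small relative error in the spectral norm. With a fixed admissibility parameter, the HRCM costs $\Omega(Nk^{d-1})$. Sampling the blocks themselves lowers this to $Nk^{(d-1)/2}$, up to logarithms, and no partition into low-rank blocks does better (Theorems 1 and 3).

To go further, intermediate results must be shared. Put
$$
\theta=\frac{d+1}{d-1},\qquad E_j=\frac{\theta^j-1}{\theta-1},\qquad D_\ell=E_{\lfloor \ell/2\rfloor}+E_{\lceil \ell/2\rceil}.
$$
At a fixed number of points per wavelength, the optimal stable product of $\ell$ sparse matrices has $\Theta(Nk^{(d-1)/D_\ell})$ nonzeros (Theorems 2 and 4). Since then $N\asymp k^d$, the optimal costs are as follows.

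| $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $d=2$ | $N^{3/2}$ | $N^{5/4}$ | $N^{11/10}$ | $N^{17/16}$ | $N^{35/34}$ | $N^{53/52}$ |
| $d=3$ | $N^{5/3}$ | $N^{4/3}$ | $N^{7/6}$ | $N^{10/9}$ | $N^{16/15}$ | $N^{22/21}$ |

The multistage lower bound combines the Stein–Tomas restriction theorem with the deletion of nodes of high degree, a standard device for bounded-depth circuits (see [14]). The construction uses the parabolic decomposition of Seeger, Sogge and Stein [17], familiar from curvelets [5], and entry sampling as in [1].

Section 2 sets up the models and the kernel estimates. Section 3 proves the lower bounds, Section 4 gives the matching constructions, and Section 5 discusses what remains open.

## 2 Basic properties of the kernel matrix

Let $n$ be a power of two, $N=n^d$, and $h=k/n\le\pi$. We rescale the unit cube by $k$, so the grid becomes $I=\{h,2h,\dots,nh\}^d$. Up to a scalar, the matrix of (1) is
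$$
A_{xy}=h^dk^{-(d-1)/2}\,\frac{e^{-i|x-y|}}{|x-y|}\quad(x\ne y),\qquad A_{xx}=0 .
$$
Put $K=k^{d-1}$. We write $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, $|B|_1=\sum|B_{xy}|$, and $\langle B,Z\rangle=\operatorname{tr}(Z^*B)$. We call $B$ an *$\varepsilon$-approximation* if $\|A-B\|\le\varepsilon\|A\|$. Positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise.

**Definition 1.** A *block matrix* is a matrix $B$ together with a partition of $I\times I$ into products $T\times S$ of arbitrary sets. Its cost is $\sum\operatorname{rank}(B_{TS})(|T|+|S|)$.

This is the cost measure of mosaic-skeleton approximation [20]. A block stored densely is overcharged by at most a factor of two. Every output of the HRCM is a block matrix.

**Definition 2.** An *$\ell$-stage matrix* is a product $B=F_\ell\cdots F_1$, with arbitrary inner dimensions. Its cost is the total number of nonzeros in the factors. It is *$\kappa$-stable* if $\prod_j\|F_j\|\le\kappa\|A\|$.

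### 2.1 Lattice sampling and tubes

We use $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. Given an invertible matrix $H$ and a frequency $\xi_*$, put $\Delta=|\det H|$ and
$$
\mathcal Sf=\big(\Delta^{1/2}f(u)\big)_{u\in H\mathbb Z^d},\qquad
\mathcal S^*x=\Delta^{1/2}\sum_u x_u\delta_u,\qquad
w(\xi)=\big(1+|H^T(\xi-\xi_*)|\big)^{-d-1}.
$$
Then
$$
\int|\widehat{\mathcal S^*x}|^2w\le C\|x\|^2,\qquad \|\mathcal Sf\|^2\le C\int|\hat f|^2/w. \tag{2}
$$
Indeed, $|\widehat{\mathcal S^*x}|^2$ is periodic with integral $(2\pi)^d\|x\|^2$ over a period cell, and the periodization of $w$ is bounded. The second inequality is dual to the first.

Write $\mathcal S_0,w_0$ for the case $H=h\,\mathrm{Id}$, $\xi_*=0$. The matrix $\operatorname{Op}(g)=(h^dg(x-y))_{x,y\in I}$ is the restriction to $I$ of $x\mapsto\mathcal S_0(g*\mathcal S_0^*x)$. Hence (2) gives
$$
\|\operatorname{Op}(g)\|\le C\sup_\xi(1+|\xi|)^{d+1}|\hat g(\xi)|. \tag{3}
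$$

Write $z=(z_1,z')$. For a slope $v\in[-4,4]^{d-1}$ and $R\ge1$, define
$$
L_{v,R}(t,y)=(R^2t,\;R^2tv+Ry),\qquad \xi_v=-\frac{(1,v)}{|(1,v)|},\qquad \rho_{v,R}(\xi)=|L_{v,R}^T(\xi-\xi_v)|.
$$
The map $L_{v,R}$ has determinant $R^{d+1}$ and sends the unit cube to a tube of length about $R^2$ and width about $R$.

**Lemma 1.**

(a) If $R\le R'$ and $|v-v'|_\infty\le1/R$, then $\|L_{v',R'}^{-1}L_{v,R}\|\le C_1R/R'$ and $\rho_{v,R}\le C_1\big(1+(R/R')\rho_{v',R'}\big)$.

(b) If $v$ ranges over a $1/R$-separated set, then $\sum_v(1+\rho_{v,R})^{-d}\le C$.

(c) $R|\xi-\xi_v|\le C\rho_{v,R}(\xi)$ and $R^2\big||\xi|-1\big|\le C(1+\rho_{v,R}(\xi))^2$.

*Proof.* We have $L_{v,R}^T\zeta=(R^2(1,v)\cdot\zeta,\;R\zeta')$ and
$$
L_{v',R'}^{-1}L_{v,R}(t,y)=\Big(\frac{R^2}{R'^2}\,t,\ \frac R{R'}\big(y+Rt(v-v')\big)\Big).
$$
Since $(1,v)\cdot(\xi_{v'}-\xi_v)=O(|v-v'|^2)$, the vector $L_{v,R}^T(\xi_{v'}-\xi_v)$ is bounded. This proves (a).

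For (b), note that $\rho_{v,R}(\xi)\ge|R\xi'-R(\xi_v)'|$, and that the points $R(\xi_v)'$ are $c$-separated in $\mathbb R^{d-1}$. Part (c) follows from the formula for $L_{v,R}^T$ and the identity $|\xi|^2-1=2\xi_v\cdot(\xi-\xi_v)+|\xi-\xi_v|^2$. $\square$

### 2.2 Far-field characteristics of the kernel

For $b\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $r>0$, put
$$
g_{b,r}(z)=r^{-(d+1)/2}e^{-i|z|}b(z/r).
$$
By a partition of unity, $b$ is a sum of $2d$ functions, each supported in the sector $\{|z'|_\infty<2z_1\}$ after a signed permutation of coordinates. The constants in the next two lemmas may depend on $b$.

**Lemma 2.** Let $r\ge1$, $R=\sqrt r$ and $g=g_{b,r}$. For every $M$,
$$
|\hat g(\xi)|\le C_M\big(1+r\big||\xi|-1\big|\big)^{-M}. \tag{4}
$$
If $b$ is supported in the sector, then $g=\sum_vg_v$ over $v\in R^{-1}\mathbb Z^{d-1}\cap[-3,3]^{d-1}$, where $\sum_v|g_v|=|g|$, each $g_v$ is supported in $\{0<z_1\le Cr,\ |z'-z_1v|_\infty\le z_1/R\}$, and
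$$
|\hat g_v|\le C_M(1+\rho_{v,R})^{-M}. \tag{5}
$$

*Proof.* Take a smooth $\psi\ge0$, supported in $[-1,1]^{d-1}$, whose integer translates sum to one. Put $g_v(z)=g(z)\psi(R(z'/z_1-v))$. Substituting $z=L_{v,R}(t,y)$ shows that $\hat g_v(\xi)$ is the Fourier transform, evaluated at $L_{v,R}^T(\xi-\xi_v)$, of
$$
b(t,tv+y/R)\,\psi(y/t)\,e^{-iR^2f(1/R)},\qquad f(\sigma)=|(t,tv+\sigma y)|+\xi_v\cdot(t,tv+\sigma y).
$$
On the support, $c\le t\le C$ and $|y|\le C$. Since $f(0)=f'(0)=0$, Taylor's formula shows that $R^2f(1/R)$ and all its derivatives in $(t,y)$ are bounded independently of $R$. Integration by parts gives (5). Summing (5) with Lemma 1(b),(c) gives (4). $\square$

We now separate off the near field. Let $\beta$ be smooth, radial and nondecreasing in $|z|$, with $\beta=0$ for $|z|\le\frac12$ and $\beta=1$ for $|z|\ge1$. Put $\chi(z)=\beta(z)-\beta(z/2)\ge0$.

The matrix with entries $\chi((x-y)/r)A_{xy}$ equals $(r/k)^{(d-1)/2}\operatorname{Op}(g_{b_0,r})$, where $b_0=\chi/|z|$. Its norm is at most $C(r/k)^{(d-1)/2}$. For $r\ge1$ this follows from (3) and (4). For $r<1$ it follows because the absolute row and column sums are at most $Cr^{d-1}k^{-(d-1)/2}$.

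Let $A^\gamma_{xy}=\beta\big((x-y)/(\gamma k)\big)A_{xy}$ for $0<\gamma<1$. Summing over dyadic $r\le Ck$ gives
$$
\|A\|\le C,\qquad \|A-A^\gamma\|\le C\gamma^{(d-1)/2}. \tag{6}
$$
Moreover, $A^\gamma=\operatorname{Op}(g_{b,k})$ for a function $b$ that depends only on $\gamma$.

The next lemma limits how strongly a sparse or localized vector can excite the far field. It uses two classical inequalities, valid uniformly for $\frac12\le r\le\frac32$:
$$
\int_{|\xi|=r}|\hat F|^2\le C\|F\|^2_{L^{2(d+1)/(d+3)}},\qquad
\int_{|\xi|=r}|\hat F|^2\le Ca\|F\|_{L^2}^2. \tag{7}
$$
The first is the Stein–Tomas theorem [18, Chapter IX]. The second holds for $F$ supported in a ball of radius $a$, and is the dual form of the Agmon–Hörmander estimate [11, Theorem 7.1.26].

**Lemma 3.** Let $k\ge1$ and $\alpha=2/(d+1)$. Then $\operatorname{Op}(g_{b,k})=V^*\Theta V$, where $V:\mathbb C^I\to L^2(\mathbb R^d)$, $\|\Theta\|\le1$, $\|V\|\le C$, $\|V\|_F^2\le CK$, and
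$$
\|Vf\|^2\le\frac Ck\min\big\{|\operatorname{supp}f|^{\alpha},\ 1+\operatorname{diam}\operatorname{supp}f\big\}\,\|f\|^2. \tag{8}
$$

*Proof.* With $g=g_{b,k}$, let $Vf=(2\pi)^{-d/2}|\hat g|^{1/2}\widehat{\mathcal S_0^*f}$, and let $\Theta$ be multiplication by the phase of $\hat g$. By (2) and (4), $\|V\|\le C$. Also $\|V\|_F^2=(2\pi)^{-d}Nh^d\int|\hat g|\le CK$.

On the set $||\xi|-1|\ge\frac12$ we have $|\hat g|\le Cw_0/k$, so this set contributes at most $C\|f\|^2/k$ to $\|Vf\|^2$.

For the remaining set, put $F=h^{-d/2}\sum_xf_x\mathbf 1_{x+[-h/2,h/2]^d}$. Then $\|F\|_{L^2}=\|f\|$, and
$$
\hat F(\xi)=\widehat{\mathcal S_0^*f}(\xi)\prod_j\frac{\sin(h\xi_j/2)}{h\xi_j/2}.
$$
The product is at least $c$ for $|\xi|\le\frac32$, because $h\le\pi$. By Hölder's inequality, $\|F\|^2_{L^{2(d+1)/(d+3)}}\le(h^d|\operatorname{supp}f|)^\alpha\|f\|^2$. Apply (7) on each sphere and integrate against the radial weight in (4), whose integral is at most $C/k$. $\square$

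## 3 Analysis of the compression cost: lower bounds

Both lower bounds test $B$ against the matrix
$$
Z=\operatorname{Op}(g_{b_0,k})=\big(\chi((x-y)/k)A_{xy}\big).
$$
Its entries satisfy $|Z_{xy}|\le C\sqrt K/N$, so for every matrix $B$,
$$
|\langle B,Z\rangle|\le C\frac{\sqrt K}N\,|B|_1. \tag{9}
$$
Lemma 3 gives, for arbitrary matrices of compatible sizes,
$$
|\langle XY,Z\rangle|\le\|VX\|_F\|YV^*\|_F,\qquad|\langle X,Z\rangle|\le CK\|X\|. \tag{10}
$$
For large $k$, a fixed fraction of all pairs have $\chi((x-y)/k)\ge\frac12$. Therefore $\langle A,Z\rangle\ge cK$. By (6) and (10), $c\le\|A\|\le C$, and there are $\varepsilon_0\in(0,\frac12)$ and $k_0$, depending only on $d$, such that for $k\ge k_0$,
$$
|\langle B,Z\rangle|\ge cK\quad\text{for every $\varepsilon_0$-approximation }B. \tag{11}
$$

### 3.1 Arbitrary partitions into low-rank blocks

**Theorem 1.** If $k_0\le k\le\pi n$, every block matrix that is an $\varepsilon_0$-approximation has cost at least $cNk^{(d-1)/2}$.

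*Proof.* A block of rank $r$ has $\|B_{TS}\|_F\le\sqrt r\,\|B\|$. Hence
$$
|B_{TS}|_1\le\sqrt{r|T||S|}\,\|B\|\le\tfrac12\,r(|T|+|S|)\|B\|.
$$
Summing over the blocks gives $|B|_1\le C\operatorname{cost}(B)$. By (9) and (11), $|B|_1\ge cN\sqrt K$. $\square$

This theorem needs no stability assumption. It applies to every accurate realization of a randomized method, whatever its tree, admissibility rule or sampling distribution.

With a fixed admissibility parameter the cost is larger, as the rank bounds of [9] suggest. Such a partition contains a block whose cubes have side and separation at least $ck$. On this block $\|A_{TS}\|_F^2\ge cK$, while Lemma 3 bounds the nuclear norm of $A_{TS}$ by $CK$. Writing $A_{TS}=B_{TS}+(A-B)_{TS}$ gives
$$
cK\le\langle A_{TS},A_{TS}\rangle\le C\operatorname{rank}B_{TS}+C\varepsilon K,
$$
with constants that depend on the admissibility parameter. For small $\varepsilon$, the HRCM therefore needs $\Omega(K)$ samples on this block and costs $\Omega(NK)$.

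### 3.2 Stable products of sparse matrices

**Theorem 2.** Fix $h\in(0,\pi]$ and let $k\ge k_0$. For every $\ell\ge1$, every $\kappa$-stable $\ell$-stage $\varepsilon_0$-approximation has cost at least
$$
c\,(\ell\kappa)^{-2}\,Nk^{(d-1)/D_\ell},
$$
where $c$ depends only on $d$ and $h$.

*Proof.* Constants in this proof may depend on $h$. Write the cost as $Ns$, and note that $\kappa\ge\frac12$. Rescale every factor to have norm one, and call the new product $P$. By (11) and stability,
$$
|\langle P,Z\rangle|\ge c_1K/\kappa. \tag{12}
$$

If $\ell=1$, a row with $q$ nonzeros has absolute sum at most $\sqrt q$. Thus $|P|_1\le N\sqrt s$, and (9) gives $s\ge cK/\kappa^2$, as claimed.

Let $\ell\ge2$, $m=\lfloor\ell/2\rfloor$ and $m'=\ell-m$. For a large constant $C_2$, put
$$
t=C_2(\ell\kappa)^2s,\qquad N_0=1,\qquad N_j=(tN_{j-1})^\theta .
$$
Then $tN_{j-1}=t^{E_j}$. Since $\theta=1/(1-\alpha)$, we also have $N_j^{1-\alpha}=tN_{j-1}$.

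For $j=1,\dots,m-1$ in turn, replace by zero every row of $F_j$ with more than $N_j/N_{j-1}$ nonzeros. This does not increase any norm. Let $\Phi_j$ be the product of the first $j$ modified factors, with $\Phi_0=\mathrm{Id}$. By induction, each row of $\Phi_j$ has at most $N_j$ nonzeros.

Step $j$ subtracts $XY$ from the product, where $X=F_\ell\cdots F_{j+1}$ and $Y$ consists of the rows of $F_j\Phi_{j-1}$ that are deleted. If row $i$ of $F_j$ has $q_i$ nonzeros, then row $i$ of $Y$ has norm at most one and at most $q_iN_{j-1}$ nonzeros. By (8), and because $\sum_iq_i\le Ns$,
$$
\|YV^*\|_F^2\le\frac Ck\sum_{q_i>N_j/N_{j-1}}(q_iN_{j-1})^\alpha
\le\frac Ck\,N_{j-1}^\alpha\Big(\frac{N_j}{N_{j-1}}\Big)^{\alpha-1}Ns
=\frac{CNs}{kt}\le\frac{CKs}t .
$$
Also $\|VX\|_F^2\le CK$. By (10), this step changes $\langle P,Z\rangle$ by at most $CK/(\sqrt{C_2}\,\ell\kappa)$.

Apply the same procedure to the columns of the last $m'-1$ factors, starting with $F_\ell$. The same estimate holds by taking adjoints. There are fewer than $\ell$ steps in all. For large $C_2$, the resulting product $\tilde P$ therefore satisfies (12) with $c_1/2$ in place of $c_1$.

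We now have $\tilde P=(\Psi F_{m+1})(F_m\Phi_{m-1})$, where $\|\Psi\|\le1$ and each column of $\Psi$ has at most $N_{m'-1}$ nonzeros. Let $q_i$ and $q_i'$ count the nonzeros in row $i$ of $F_m$ and column $i$ of $F_{m+1}$. Expanding over the middle index $i$ writes $\tilde P$ as a sum of outer products. Their two vectors have norm at most one, and have at most $q_i'N_{m'-1}$ and $q_iN_{m-1}$ nonzeros. Hence
$$
|\tilde P|_1\le(N_{m-1}N_{m'-1})^{1/2}\sum_i\sqrt{q_iq_i'}\le(N_{m-1}N_{m'-1})^{1/2}Ns .
$$
Combining this with (9) and (12), and taking $C_2$ large enough, gives
$$
K\le C\kappa^2s^2N_{m-1}N_{m'-1}\le(tN_{m-1})(tN_{m'-1})=t^{D_\ell}.
$$
Thus $s\ge C_2^{-1}(\ell\kappa)^{-2}K^{1/D_\ell}$. $\square$

The proof makes no assumption on the sparsity patterns. It does, however, indicate an optimal one: the first bound in (8) is sharp for plane waves restricted to tubes, and Section 4.2 builds the factors from such waves.

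## 4 Hierarchical structures that attain the bounds

### 4.1 Uniform sampling of blocks

The following modification of the HRCM samples pairs of cubes as well as rows and columns. Its last step is the regularized skeleton approximation of Chiu and Demanet [7].

**Algorithm 1.** The parameters are $\gamma,p,\mu,\tau$.

1. Descend the $2^d$-ary tree to the level whose cubes have side $a\in(\sqrt k/2,\sqrt k]$. For cubes $T,S$ with centres $x_T,x_S$, put $\beta_{TS}=\beta\big((x_T-x_S)/(\gamma k)\big)$.
2. Keep each pair $(T,S)$ independently with probability $p$. Set $B_{TS}=0$ if the pair is discarded or $\beta_{TS}=0$.
3. For each remaining pair, draw $\mu$ rows $A_{\rm row}$ and $\mu$ columns $A_{\rm col}$ of $A_{TS}$, uniformly and independently. Let $W$ be their intersection, and let $W_\tau$ be $W$ with its singular values below $\tau$ set to zero.
4. Set $B_{TS}=p^{-1}\beta_{TS}\,A_{\rm col}W_\tau^+A_{\rm row}$, stored in factored form. Here $W_\tau^+$ is the pseudoinverse.

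**Theorem 3.** For every $\varepsilon\in(0,1)$ there are $\gamma,C,k_1$, depending only on $d$ and $\varepsilon$, with the following property. Let $k_1\le k\le\pi n$, and take
$$
p=\min\{1,Ck^{-1/2}\log N\},\qquad\mu=\lceil C\log^{2d+1}N\rceil,\qquad\tau=N^{-4}.
$$
With probability at least $1-1/N$, Algorithm 1 returns an $\varepsilon$-approximation whose cost and number of kernel evaluations are $O_{d,\varepsilon}(Nk^{(d-1)/2}\log^{2d+2}N)$.

*Proof.* By (6), choose $\gamma$ so that $\|A-A^\gamma\|\le\varepsilon\|A\|/4$. Constants may now depend on $\varepsilon$. There are $J\asymp k^{d/2}$ cubes, each with $N/J$ points. We show that each of three further approximations adds at most $\varepsilon\|A\|/4$ to the error.

*Freezing the cutoff.* Let $A'$ have blocks $\beta_{TS}A_{TS}$. Write $1-\beta(z/\gamma)=\int\Gamma(\zeta)e^{i\zeta\cdot z}d\zeta$, where $\Gamma$ is a Schwartz function. Then
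$$
A-A^\gamma=\int\Gamma(\zeta)\,U_\zeta AU_\zeta^*\,d\zeta,\qquad U_\zeta=\operatorname{diag}(e^{i\zeta\cdot x/k}).
$$
The same formula gives $A-A'$ if each $x$ is replaced by the centre of its cube. This replacement changes $U_\zeta$ by at most $C|\zeta|a/k$, so $\|A'-A^\gamma\|\le Ck^{-1/2}$.

*Sampling the blocks.* Suppose $p<1$, since otherwise there is no error. Let $\delta_{TS}$ indicate that a pair is kept, and let $X_{TS}=(\delta_{TS}/p-1)\beta_{TS}A_{TS}$, padded with zeros. If $\beta_{TS}\ne0$ and $k$ is large, then $A_{TS}$ is a block of $A^{\gamma/4}$. Its entries are $O(\sqrt K/N)$, so
$$
\|X_{TS}\|\le C\sqrt K/(Jp)\le\varrho:=Ck^{-1/2}/p .
$$
The matrix $\sum\mathbb E X_{TS}^*X_{TS}$ is block diagonal. By the second bound in (8), its block on $S$ has norm at most $p^{-1}\|A^{\gamma/4}_{IS}\|^2\le Ca/(kp)\le\varrho$. The same holds for $\sum\mathbb EX_{TS}X_{TS}^*$.

Under these conditions the matrix Bernstein inequality [19] states that
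$$
\mathbb P\Big(\Big\|\sum X_{TS}\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\varrho(1+t/3)}\Big).
$$
For $t=\varepsilon\|A\|/4$ this is at most $N^{-2}$ if the constant in $p$ is large. By Chernoff's bound, at most $2pJ^2$ pairs are kept, except with probability $N^{-2}$.

*Sampling rows and columns.* Fix a pair with $\beta_{TS}\ne0$. Write $x=x_T+au$, $y=x_S+au'$ and $z_0=x_T-x_S$, where $u,u'\in[-\frac12,\frac12]^d$. After removing unimodular row and column factors, the entries of $A_{TS}$ are $G(u-u')$, where
$$
G(\zeta)=h^dk^{-(d-1)/2}\,\frac{\exp\big(-i(|z_0+a\zeta|-|z_0|-a\zeta\cdot z_0/|z_0|)\big)}{|z_0+a\zeta|}.
$$
Since $a^2\le k$ and $|z_0|\ge\gamma k/2$, the function $G$ extends holomorphically, with bound $C$, to the complex ball of radius $2\sqrt d$. Its Taylor polynomial of some degree $q\asymp\log N$ therefore approximates all entries to within $\delta=\tau/(9N)$.

Divide $[-\frac12,\frac12]^d$ into subcubes of side $1/(4dq^2)$. There are $a/h\ge c\sqrt n\gg q^2$ grid points per side, so each subcube contains a fraction at least $cq^{-2d}$ of the points. With our choice of $\mu$, the row and column samples of every pair meet every subcube, except with probability $N^{-2}$.

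Markov's polynomial inequality bounds each partial derivative of a polynomial of degree $q$ on the cube by $2q^2$ times its supremum. The supremum is thus at most twice the maximum over the samples. By duality, evaluation of these polynomials at any point of the cube is a combination of their sampled values, with coefficients of absolute sum at most two.

Restoring the unimodular factors, we obtain matrices $P,P'$ such that $A_{TS}-PA_{\rm row}$ and $A_{TS}-A_{\rm col}P'$ have entries at most $3\delta$ in modulus. The rows of $P$ and the columns of $P'$ have absolute sum at most two, so $\|P\|,\|P'\|\le2\sqrt N$. Restricting to the samples gives
$$
A_{\rm col}=PW+Y,\qquad A_{\rm row}=WP'+Y',\qquad A_{TS}=PWP'+Y'',
$$
where $Y,Y',Y''$ have entries at most $9\delta$, and hence norms at most $\tau$. Now
$$
A_{\rm col}W_\tau^+A_{\rm row}=PW_\tau P'+YW_\tau^+WP'+PWW_\tau^+Y'+YW_\tau^+Y',
$$
which differs from $A_{TS}$ by at most $10N\tau$ in norm. Over all blocks, the resulting error is at most $10Jp^{-1}N\tau\le C/N$.

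Finally, the cost and the number of evaluations are at most $2pJ^2\cdot2\mu N/J=O(N\sqrt K\log^{2d+2}N)$. $\square$

Theorems 1 and 3 answer the question of [6] in this setting. There is a better remedy than taking more samples per block, it still uses only uniform sampling, and its power of $k$ is the best possible for independent blocks.

### 4.2 A tree of tubes

**Theorem 4.** Fix $h\in(0,\pi]$ and $\varepsilon\in(0,1)$. There is $C=C(d,h,\varepsilon)$ such that, for every $\ell\ge1$ and all $k\ge k_2(d,h,\varepsilon,\ell)$, there is a $C^\ell$-stable $\ell$-stage $\varepsilon$-approximation of cost at most
$$
C^\ell\,Nk^{(d-1)/D_\ell}.
$$
For even $\ell$ one may take $k_2=C^{D_\ell}$.

We construct the factors and bound the error here. The proof is completed in Section 4.3, where we count the nonzeros.

By (6), it suffices to approximate $A^\gamma$ for a fixed $\gamma$. This matrix is a sum of $2d$ sector pieces. Their factorizations can be run in parallel: stack the first factors, take direct sums of the interior factors, and concatenate the last factors. For $\ell=1$, simply add them. It is therefore enough to approximate $\operatorname{Op}(g)$ to any prescribed absolute accuracy, where $g=g_{b,k}$ and $b$ is supported in the sector.

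Constants may depend on $b$, $h$ and this accuracy, but not on $\ell$. We assume $\ell\ge2$ and treat $\ell=1$ in Section 4.3.

**The tree.** Put $m=\lfloor\ell/2\rfloor$ and $s=K^{1/D_\ell}$. For $0\le j\le m$, let $R_j$ be the largest power of two not exceeding $k^{E_j/D_\ell}$. Since $E_j=1+\theta E_{j-1}$,
$$
R_m\le\sqrt k,\qquad R_j^{d-1}\le CsR_{j-1}^{d+1}. \tag{13}
$$
Let $\lambda\ge\max\{4C_1,1\}$ be a constant to be chosen below; until then, constants are independent of $\lambda$. Assume $k^{1/D_\ell}\ge2\lambda$, so that $R_j/R_{j-1}\ge\lambda$.

Level $0$ of the tree has a single cell, which carries $\mathcal S_0$ and $w_0$. The cells $Q$ of level $j\ge1$ are the half-open dyadic cubes of side $1/R_j$ in $[-4,4)^{d-1}$. For a cell with centre $v$, put
$$
H_Q=L_{v,R_j}/\lambda,\qquad\xi_Q=\xi_v,\qquad\rho_Q=\rho_{v,R_j}.
$$
These define $\mathcal S_Q$, $\Delta_Q$ and $w_Q=(1+\rho_Q/\lambda)^{-d-1}$ as in Section 2.1. The data at level $j$ consist of one sequence on $H_Q\mathbb Z^d$ for each cell $Q$ of that level.

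For a Schwartz function $\psi$, define
$$
\psi_Q(z)=\Delta_Q^{-1}e^{i\xi_Q\cdot z}\psi(H_Q^{-1}z),\qquad[\psi]=\sup_\zeta(1+|\zeta|)^{2d+2}|\hat\psi(\zeta)|.
$$
Thus $\hat\psi_Q(\xi)=\hat\psi(H_Q^T(\xi-\xi_Q))$. The transfer from level $j-1$ to level $j$ is
$$
(F_j[\psi]x)_{Q'}=\mathcal S_{Q'}(\psi_{Q'}*\mathcal S_Q^*x_Q),\qquad Q\text{ the parent of }Q'.
$$

**Stability.** If $Q'$ is a descendant of $Q$, then $w_{Q'}\le Cw_Q$. This follows from Lemma 1(a), or from Lemma 1(c) when $Q$ is the root. By Lemma 1(b), $\sum_{Q'}w_{Q'}\le C\lambda^d$ on each level. Summing over the descendants of $Q$ on one level, we obtain
$$
\sum_{Q'}|\hat\psi_{Q'}|^2/w_{Q'}\le[\psi]^2\sum_{Q'}w_{Q'}^2\le C\lambda^d[\psi]^2w_Q .
$$
The two inequalities in (2) now give
$$
\|F_j[\psi]\|\le C\lambda^{d/2}[\psi]. \tag{14}
$$
The same bound holds for the direct transfer from level $0$ to level $m$.

**Exact nesting.** Fix a Schwartz function $\phi$ whose Fourier transform is real, equals one on the unit ball, and vanishes outside the ball of radius two. If Schwartz functions $f_1,f_2$ have spectra in $\{\rho_Q\le2\lambda\}$, then
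$$
f_1*\mathcal S_Q^*\mathcal S_Qf_2=f_1*f_2. \tag{15}
$$
This is Poisson summation. The function $u\mapsto f_1(z-u)f_2(u)$ has spectrum in $\{|H_Q^T\zeta|\le4\}$, whereas nonzero points of the dual lattice have $|H_Q^T\zeta|\ge2\pi$.

If $Q'$ is a child of a nonroot cell $Q$, Lemma 1(a) shows that $\rho_{Q'}\le2\lambda$ implies $\rho_Q\le\lambda$. Hence $\phi_{Q'}*\phi_Q=\phi_{Q'}$. Let $\Phi=F_m[\phi]\cdots F_1[\phi]$, acting on inputs supported in $I$. Induction with (15) gives
$$
(\Phi x)_Q=\mathcal S_Q(\phi_Q*\mathcal S_0^*x).
$$
So $\Phi$ is the direct transfer, and $\|\Phi\|^2\le C\lambda^d$.

**The middle factor.** For a cell $Q$ of level $m$, let $g_Q=\sum_{v\in Q}g_v$, with $g_v$ from Lemma 2. By (5) and Lemma 1(a),(b), we have $|\hat g_Q|\le C_M(1+\rho_Q)^{-M}$ for every $M$. Define
$$
(\mathcal Mx)_Q=\mathcal S_Q(g_Q*\mathcal S_Q^*x_Q).
$$
By (2), $\|\mathcal M\|\le C$.

Define $g_Q^0$ by $\hat g_Q^0(\xi)=\hat g_Q(\xi)\,\hat\phi(2H_Q^T(\xi-\xi_Q))$, and define $\mathcal M^0$ from $g_Q^0$ in the same way. The spectrum of $g_Q^0$ lies in $\{\rho_Q\le\lambda\}$, where $\hat\phi_Q=1$. Two applications of (15) give
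$$
\Phi^*\mathcal M^0\Phi=\operatorname{Op}\Big(\sum_Qg_Q^0\Big).
$$
Since $\hat g_Q^0=\hat g_Q$ where $\rho_Q\le\lambda/2$,
$$
|\hat g_Q-\hat g_Q^0|\le C\lambda^{-d-1}(1+\rho_Q)^{-2d-1}.
$$
By (2), $\|\mathcal M-\mathcal M^0\|\le C\lambda^{-d-1}$. By (3) and Lemma 1(b),(c), the same bound holds for $\|\operatorname{Op}(g-\sum_Qg_Q^0)\|$. Therefore
$$
\|\operatorname{Op}(g)-\Phi^*\mathcal M\Phi\|\le C/\lambda .
$$
Fix $\lambda$ so that this is small enough. From now on, constants may depend on $\lambda$.

**Truncation.** Put $\psi(z)=\phi(z)(1-\beta(z/r_*))$ for some $r_*\ge1$. This function is supported in $|z|\le r_*$, and $[\phi-\psi]\le C/r_*$. Let $F_j=F_j[\psi]$. By (14), $\|F_j\|\le C$, and telescoping gives
$$
\|F_m\cdots F_1-\Phi\|\le C^m/r_* .
$$
With a suitable $r_*\le C^m$, the product
$$
F_1^*\cdots F_m^*\,\mathcal M\,F_m\cdots F_1 \tag{16}
$$
has the required accuracy. Each of its factors has norm at most $C$, and $\|F_m\cdots F_1\|\le C$.

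### 4.3 Efficiency analysis

Call a pair $(Q,u)$ with $u\in H_Q\mathbb Z^d$ a *node*. A node $(Q',u')$ at level $j$ receives input from its parent's node $(Q,u)$ only if $|H_{Q'}^{-1}(u'-u)|\le r_*$. Since $\|H_{Q'}^{-1}H_Q\|\le C$, comparing volumes shows that each row of $F_j$ has at most $Cr_*^d(R_j/R_{j-1})^{d+1}$ nonzeros.

Discard all nodes that cannot be reached from $I$ through $F_1,\dots,F_m$. This leaves (16) unchanged and does not increase any norm. The remaining nodes lie within distance $Ck+Cr_*\sum_jR_j^2\le Cr_*k$ of the origin.

Level $j$ has $O(R_j^{d-1})$ cells. Their lattices have fundamental domains of volume $\asymp R_j^{d+1}$ and diameter $O(k)$. So level $j$ has at most $Cr_*^dN/R_j^2$ nodes, and by (13),
$$
\operatorname{nnz}(F_j)\le Cr_*^{2d}N\,R_j^{d-1}/R_{j-1}^{d+1}\le Cr_*^{2d}Ns. \tag{17}
$$

Put $\nu=k/R_m^2\ge1$. The entries of $\mathcal M$ are $\Delta_Qg_Q(u'-u)$, so they are at most $C\nu^{-(d+1)/2}$ in modulus. By Lemma 2, $H_Q^{-1}$ maps the support of $g_Q$ into a ball of radius $C\nu$. Hence each row and column of $\mathcal M$ has at most $C\nu^d$ nonzeros.

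*Even $\ell=2m$.* Here $E_m/D_\ell=\frac12$, so $\nu\le4$. Merge $\mathcal MF_m$ into one factor, which has at most $C\operatorname{nnz}(F_m)$ nonzeros. Then (16) has $\ell$ factors, and (17) bounds its cost by $C^\ell Ns$. Apart from $k\ge k_0$, the only condition on $k$ was $k^{1/D_\ell}\ge2\lambda$.

*Odd $\ell=2m+1$.* Here $\nu\ge k^{1/D_\ell}$. Keep each entry of $\mathcal M$ independently with probability $p=C_3/\nu$, and divide the kept entries by $p$. Call the result $\tilde{\mathcal M}$.

We use the following bound of Bandeira and van Handel [3]. Let $X$ have at most $n_*$ rows and columns, and independent centred entries bounded by $\sigma_*$. If the variances in each row and column sum to at most $\sigma^2$, then $\mathbb E\|X\|\le C(\sigma+\sigma_*\sqrt{\log n_*})$.

For $X=\tilde{\mathcal M}-\mathcal M$ we have
$$
\sigma^2\le C\nu^d\nu^{-d-1}/p=C/C_3,\qquad\sigma_*\le C\nu^{-(d-1)/2},
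$$
and $n_*$ is polynomial in $k$. Thus $\mathbb E\|X\|$ is as small as required once $C_3$, and then $k$, are large. The expected number of nonzeros in $\tilde{\mathcal M}$ is at most
$$
Cr_*^d\,\frac N{R_m^2}\,\nu^{d-1}=Cr_*^d\,\frac{NK}{R_m^{2d}}\le Cr_*^dNs .
$$
The last step uses $R_m^{2d}\ge cs^{(1+\theta)E_m}=cs^{D_\ell-1}=cK/s$. By Markov's inequality, some realization meets both the error and the size bound, up to a factor of three. Substitute it for $\mathcal M$ in (16).

For $\ell=1$, apply the same sampling directly to $\mathcal M=\operatorname{Op}(g)$, with $\nu=k$. The bounds on the size and number of entries still hold, and the cost is $O(NK)$. This completes the proof of Theorem 4. $\square$

**Corollary 5.** Fix $h\in(0,\pi]$, $\varepsilon\in(0,\varepsilon_0]$, and a sufficiently large constant $M$. As $k\to\infty$, the least number of stages in a $(\log k)^M$-stable $\varepsilon$-approximation of cost at most $N(\log k)^M$ is
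$$
(2+o(1))\,\frac{\log\log k}{\log\theta}.
$$

*Proof.* We have $D_\ell\asymp\theta^{\ell/2}$. Apply Theorem 4 with the largest even $\ell$ such that $k\ge C^{D_\ell}$. Then $D_\ell\asymp\log k$, so $K^{1/D_\ell}=O(1)$ and $C^\ell=(\log k)^{O(1)}$. This gives the upper bound.

For any smaller admissible $\ell$, Theorem 2 gives $K^{1/D_\ell}\le(\log k)^{O(1)}$. Hence $D_\ell\ge c\log k/\log\log k$, which gives the lower bound. $\square$

## 5 Conclusion and discussion

On a planar grid with a fixed number of points per wavelength, the HRCM with a fixed admissibility parameter costs $\Omega(N^{3/2})$ at small fixed spectral error. Uniform sampling of blocks reduces this to $N^{5/4}$ up to logarithms, and no partition into independent low-rank blocks can reduce the exponent further. Stable methods that share intermediate results can do better, at exactly the rates given by $D_\ell$. In particular, nearly linear cost cannot be reached with a bounded number of stable stages, but it needs only $\Theta(\log\log k)$ of them.

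These results concern regular grids filling a cube, and fixed relative accuracy in the spectral norm. That norm is dominated by the propagating far field, so the upper bounds do not give small relative error for every individual input vector. We have not optimized the dependence on $\varepsilon$ or tested the constructions numerically. Theorems 1 and 3 differ by a logarithmic power, and we do not know whether the stability hypothesis in Theorem 2 can be removed. The corresponding tradeoff for points on curves and surfaces is not addressed here.

## References

1. D. Achlioptas and F. McSherry, Fast computation of low-rank matrix approximations, *J. ACM* 54 (2007).
2. N. Ailon, An $n\log n$ lower bound for Fourier transform computation in the well conditioned model, arXiv:1403.1307.
3. A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, *Ann. Probab.* 44 (2016).
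4. S. Börm and J. M. Melenk, Approximation of the high-frequency Helmholtz kernel by nested directional interpolation, arXiv:1510.07189.
5. E. J. Candès and L. Demanet, The curvelet representation of wave propagators is optimally sparse, *Comm. Pure Appl. Math.* 58 (2005).
6. D. Chen and W. Cai, A hierarchical random compression method for kernel matrices, arXiv:1803.05050.
7. J. Chiu and L. Demanet, Sublinear randomized algorithms for skeleton decompositions, *SIAM J. Matrix Anal. Appl.* 34 (2013).
8. B. Engquist and L. Ying, Fast directional multilevel algorithms for oscillatory kernels, *SIAM J. Sci. Comput.* 29 (2007).
9. B. Engquist and H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, *Comm. Pure Appl. Math.* 71 (2018).
10. W. Hackbusch, A sparse matrix arithmetic based on $\mathscr H$-matrices. Part I, *Computing* 62 (1999).
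11. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
12. E. Michielssen and A. Boag, A multilevel matrix decomposition algorithm for analyzing scattering from large structures, *IEEE Trans. Antennas Propag.* 44 (1996).
13. D. Persson, P. G. Beckman, T. Chen, D. Halikias and C. Musco, A recursive butterfly factorization with optimality guarantees, arXiv:2607.29361.
14. P. Pudlák, Communication in bounded depth circuits, *Combinatorica* 14 (1994).
15. P. Pudlák, A note on the use of determinant for proving lower bounds on the size of linear circuits, *Inform. Process. Lett.* 74 (2000).
16. V. Rokhlin, Rapid solution of integral equations of scattering theory in two dimensions, *J. Comput. Phys.* 86 (1990).
17. A. Seeger, C. D. Sogge and E. M. Stein, Regularity properties of Fourier integral operators, *Ann. of Math.* 134 (1991).
18. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
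19. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
20. E. Tyrtyshnikov, Mosaic-skeleton approximations, *Calcolo* 33 (1996).
21. L. Ye, Depth–size tradeoffs for the Walsh–Hadamard transform, arXiv:2612.27217.
22. L. Zepeda-Núñez and L. Demanet, The method of polarized traces for the 2D Helmholtz equation, arXiv:1410.5910.
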